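# How Much Feedback Does Joint Learning and Control Need? The Regret–Feedback–Buffer Tradeoff in Nondegenerate Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dispatchers route jobs to parallel servers for $T$ slots and earn a random utility for each completed job. Arrivals and services are bounded and i.i.d. Their rates and the mean utilities are unknown. Fu and Modiano showed that static routing can have regret $\Omega(\sqrt T)$, while watching the servers in every slot gives polylogarithmic regret. We determine what lies in between. The dispatchers may request only $b$ *looks* at the servers, and each server can store $K$ jobs.

We assume that the static linear program has a unique nondegenerate optimum with a known margin, that some dispatcher has two servers, and that $K$ exceeds a large multiple of $\log T$. We bound the minimax regret above and below by one deterministic optimization problem over look times. The bounds differ only in constants, including one inside a Gaussian tail, and an additive $O(\log T)$.

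With unlimited buffers and fixed $b\ge1$, the minimax regret is $T^{2/(2^b+1)}$ times a power of $\log T$ that we identify. Regret $O(\log T)$ is attainable with $\log_2(\log T/\log\log T)+O(1)$ looks, and polylogarithmic regret requires this many up to an additive constant. For general $K$, the required number is $\Theta(T\log T/K^2+\log\log T)$.

**Key words:** Stochastic Queueing Networks; Limited Feedback; Regret Lower Bounds

## 1 INTRODUCTION

Consider dispatchers that feed a set of buffered servers, where the value of a job depends on where it arrives and where it is served. A good policy must discover which links are worth using. It must also keep the valuable servers busy without sending them more work than they can finish. Both tasks depend on information that originates at the servers.

Fu and Modiano [1] studied the two extremes of this information flow. They exhibited a network in which every static routing policy has regret $\Omega(\sqrt T)$. They also gave a policy with regret $O(\log^5T\log\log T)$ on nondegenerate instances, which reads the queue lengths in every slot. How much of that feedback is needed, and does it serve learning or control?

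We count the times at which the dispatchers hear from the servers, and call each one a look. Between looks, routing errors accumulate in the queues. An error costs nothing if the queue neither empties nor overflows and enough time remains to undo it. Buffer space can therefore replace feedback, except near the end of the horizon.

Our main results make this exchange precise for nondegenerate instances with a known margin and buffers of at least a large multiple of $\log T$. First, we give a policy and a matching lower bound for every number of looks $b$ and every such buffer size $K$. For fixed $b$, they yield the following optimal exponents of $T$.

| Setting | Exponent | $b=1$ | $b=2$ | $b=3$ | $b=4$ |
|---|---|---|---|---|---|
| Known parameters, $K=\infty$ | $1/2^{b+1}$ | 1/4 | 1/8 | 1/16 | 1/32 |
| Unknown parameters, $K=\infty$ | $2/(2^b+1)$ | 2/3 | 2/5 | 2/9 | 2/17 |
| Unknown parameters, $K=\sqrt T$ | $1/(2-2^{-b})$ | 2/3 | 4/7 | 8/15 | 16/31 |

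The last row is the exponent of batched bandits, which stays above $1/2$. Large buffers make routing errors reversible and drive the exponent to zero.

Second, $\Theta(T\log T/K^2+\log\log T)$ looks are necessary and sufficient for logarithmic regret. This many are needed even when all parameters are known, on every instance that rejects no jobs at its optimum and has a fully loaded server with random service. With unlimited buffers, learning adds only $O(1)$ looks, so almost all the feedback is spent on control.

Third, letting the servers decide when to report improves none of the exponents for $K=\infty$. It saves at most a logarithmic factor in the number of looks needed for logarithmic regret.

Section 2 formulates the problem and Section 3 gives preliminaries. Section 4 states the results and relates them to earlier work. Section 5 presents the policy, Section 6 explains the lower bounds, and Section 7 concludes. Full proofs are in the appendices.

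## 2 MODEL AND PROBLEM FORMULATION

We use the network of [1], with a buffer size and a feedback budget added. A bipartite graph $\mathcal G$ links dispatchers $n=1,\dots,N$ to servers $m=1,\dots,M$, and every dispatcher has a link. In slot $t=0,\dots,T-1$, dispatcher $n$ receives $a_n(t)$ jobs and server $m$ offers $c_m(t)$ units of service. These sequences are mutually independent, i.i.d. in time, and take values in $\{0,\dots,C\}$. Their means are $\lambda_n$ and $\mu_m$.

Each job is routed or rejected on arrival. We represent rejection by a link $(n,0)$ to a null server, which completes the job immediately with utility $v_{n0}=0$. A job completed on any other link yields $v_{nm}\in[0,1]$ plus independent, centered, 1-sub-Gaussian noise, realized at completion.

Queues start empty and hold at most $K\in\mathbb N\cup\{\infty\}$ jobs between slots. Servers may use any non-anticipating rule to schedule and drop jobs. Our policy needs only first-come-first-served (FCFS) service with overflow dropped. If $z_m(t)$ jobs are sent to server $m$, this gives
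$$Q_m(t+1)=\min\{K,[Q_m(t)+z_m(t)-c_m(t)]^+\}.$$

A *look* at time $t$ reports to the dispatchers everything that happened before slot $t$, including offered services, utilities and queue lengths. A *$b$-look policy* takes at most $b$ looks. It chooses both routing and look times from past reports, the arrivals seen so far at all dispatchers, and a random seed. Thus look times may be adaptive, and arrival information is free. The setting of [1] is $b=T$, $K=\infty$.

Let $U(\pi)$ be the expected utility of jobs completed by time $T$. With $OPT$ the value of the linear program below, the regret is
$$R(\pi)=T\cdot OPT-U(\pi).$$
The benchmark in [1] is instead the best policy that knows the parameters and all future arrivals and services. Under our assumptions, Proposition 1 and Corollary 2 place its utility between $T\cdot OPT-O(\log T)$ and $T\cdot OPT$. Our corollaries and Theorem 2 therefore hold for either benchmark.

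## 3 PRELIMINARIES

### 3.1 The Static Linear Program

The static program has a variable for each link, including the null links:
$$\max_{r\ge0}\ \sum_{n,m}v_{nm}r_{nm}\quad\text{s.t.}\quad\sum_{m\ge0}r_{nm}=\lambda_n,\qquad\sum_nr_{nm}\le\mu_m\quad(m\ge1).$$
Add slack variables and fix an optimal basis. A link is *essential* if its variable is basic. A server is *slack* if its slack variable is basic, and *saturated* otherwise.

Let $\alpha_n$ and $p_m$ be the dual variables, with $p_0=0$, and put $\delta_{nm}=\alpha_n+p_m-v_{nm}\ge0$. Essential links have $\delta_{nm}=0$, slack servers have $p_m=0$, and $\alpha_n=\delta_{n0}\ge0$.

**Proposition 1.** *Let $D_{nm}$ count completions on link $(n,m)$, let $J_n$ count jobs of dispatcher $n$ that are dropped or unfinished, and let $I_m$ be the unused service of server $m$. Every policy satisfies*
$$R(\pi)=\mathbb E\Big[\sum_{n,m}\delta_{nm}D_{nm}+\sum_n\alpha_nJ_n+\sum_{m\ge1}p_mI_m\Big].\tag{1}$$

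*Proof.* We have $\mathbb E[\sum_mD_{nm}+J_n]=T\lambda_n$ and $\mathbb E[\sum_nD_{nm}+I_m]=T\mu_m$. Substitute $v_{nm}=\alpha_n+p_m-\delta_{nm}$ into $U(\pi)=\sum v_{nm}\mathbb ED_{nm}$ and use $OPT=\sum\alpha_n\lambda_n+\sum p_m\mu_m$. ∎

### 3.2 Conditions on the Instances

An instance is *$\Delta$-regular* if all rates are at least $\Delta$ and some optimal basis has all basic variables and all nonbasic reduced costs at least $\Delta$. An instance with positive rates is $\Delta$-regular for some $\Delta>0$ exactly when its optimum is unique and nondegenerate. This is the counterpart of Conditions 1 and 2 in [1], and it is the only condition on the instance in our upper bounds.

The lower bounds need something to control and something to learn.

A regular instance is *noisy* if its optimum rejects no jobs and some saturated server has nonconstant offered service. In that case $\alpha_n\ge\Delta$ for every $n$.

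For routing rates $x$, define
$$f_v(x)=\sum_{(n,m)\text{ not essential}}x_{nm}+\sum_{m\text{ saturated}}\Big[\mu_m-\sum_nx_{nm}\Big]^+,$$
using the optimal basis for utilities $v$. Two noisy instances that differ only in their utilities $v,v'$ *conflict* if $f_v(x)+f_{v'}(x)>0$ whenever $x\ge0$ and $\sum_mx_{nm}=\lambda_n$ for all $n$. In words, no routing is harmless for both.

A class of $\Delta$-regular instances is *hard* if it contains a conflicting pair, together with all sufficiently small perturbations of their service distributions on the same supports.

If some dispatcher has two servers, the class of all $\Delta$-regular instances on $\mathcal G$ is hard for small $\Delta$. To see this, suppose dispatcher 1 is linked to servers 1 and 2. Use Bernoulli variables with $\lambda_1=0.7$, all other $\lambda_n=0.1/N$, and all $\mu_m=0.5$. Give each other dispatcher one link of utility 1. Let $(v_{11},v_{12})$ be $(1/2,1/4)$ or $(1/4,1/2)$, and set the remaining utilities to zero. In each case the server preferred by dispatcher 1 is saturated with price $1/4$, the others are slack, and all $\alpha_n\ge1/4$. The pair conflicts because the total arrival rate is below $\mu_1+\mu_2$.

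## 4 OVERVIEW AND DISCUSSION OF RESULTS

### 4.1 Overview of Results

We treat two problems together, indexed by $\chi\in\{0,1\}$.

- **Control only.** $R_0^*$ is the least regret of a $b$-look policy on a given, known $\Delta$-regular instance.
- **Joint learning and control.** $R_1^*$ is the least worst-case regret of a $b$-look policy over a given class of $\Delta$-regular instances.

Put $\Lambda=\lceil\log T\rceil$. For an interval $[t,t']$ of length $\ell$, define
$$w_\chi(t,t')=\sqrt\ell+\frac{\chi\,\ell}{\sqrt{t+\Lambda}},\qquad h(t')=\min\{K,T-t'\}.$$
Here $w_\chi$ is the typical queue error caused by noise and by rate estimation. The quantity $h$ is the scale of error that can still be stored and corrected. The cost of the interval is
$$\phi_{\chi,\gamma}(t,t')=\Big(w_\chi+\frac\ell K\Big)\exp\Big(-\gamma\frac{h(t')^2}{w_\chi^2}\Big),$$
with cost zero if $\ell=0$. Minimizing over integer grids, let
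$$\Phi_{\chi,\gamma}=\min_{0=t_0\le t_1\le\dots\le t_b\le t_{b+1}=T}\Big\{\chi t_1+\sum_{i=\chi}^{b}\phi_{\chi,\gamma}(t_i,t_{i+1})\Big\}.$$

**Theorem 1.** *There are positive constants $A,c,\gamma,\Gamma$ such that the following hold for all large $T$, all $b\ge0$, and all $K\ge A\log T$.*

*(a) $R_\chi^*\le A(\Phi_{\chi,\gamma}+\log T)$. The bound is attained with fixed look times and FCFS service. For $\chi=1$, the policy knows only $\mathcal G,C,\Delta,T,b,K$.*

*(b) $R_\chi^*\ge c\,\Phi_{\chi,\Gamma}-A$, provided the instance is noisy when $\chi=0$, or the class is hard when $\chi=1$.*

The constants in (a) depend only on $\mathcal G,C,\Delta$. Those in (b) also depend on the instance or class. Both corollaries below assume the hypotheses of Theorem 1, including those of part (b).

**Corollary 1 (fixed number of looks).** *Fix $b\ge1$.*

*(a) If $K=\infty$, then*
$$R_0^*=\Theta\bigg(\sqrt{\log T}\,\Big(\frac T{\log T}\Big)^{1/2^{b+1}}\bigg),\qquad R_1^*=\Theta\bigg(\sqrt{\log T}\,\Big(\frac{T^2}{\log^{3/2}T}\Big)^{1/(2^b+1)}\bigg).$$

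*(b) If $K\le\sqrt T$, then $R_1^*=\Theta\big(T/K+T^{1/(2-2^{-b})}\big)$.*

**Corollary 2 (logarithmic regret).** *In either problem, regret $O(\log T)$ is attainable with*
$$O\big(T\log T/K^2+\log\log T\big)$$
*looks, and regret $(\log T)^{O(1)}$ requires this order of looks. If $K\ge T^{1/2+\epsilon}$ for a fixed $\epsilon>0$, the necessary and the sufficient numbers are both*
$$\log_2\frac{\log T}{\log\log T}\pm O(1).$$

One might hope to do better by having servers raise an alarm when a queue strays. In a *triggered* policy, the at most $b$ looks are called by a monitor that sees the entire past. Routing still depends only on the reports, arrivals and seed.

**Theorem 2.** *Let $K\ge\log T$ and consider triggered policies.*

*(a) For fixed $b\ge1$, regret is $\Omega(T^{1/2^{b+1}})$ on every noisy instance, and worst-case regret is $\Omega(T^{2/(2^b+1)})$ on every hard class.*

*(b) Regret $(\log T)^{O(1)}$ on a noisy instance requires both $b\ge\log_2(\log T/\log\log T)-O(1)$ and $b=\Omega(T/K^2)$.*

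*Remark.* Knowledge of $\Delta$ can be traded for an arbitrarily slow loss. Take $K=\infty$ and any $\omega(T)\to\infty$, and let the assumed margin decrease to zero slowly enough with $T$. On each fixed regular instance, Corollary 2 then gives regret $O(\omega(T)\log T)$ with at most $\log_2(\log T/\log\log T)+\omega(T)$ looks.

### 4.2 Discussion

*4.2.1 Learning in Queueing Networks.* The model comes from [1], as does the idea of identifying the optimal basis and using queue feedback to correct the numerical rates. Van Kempen et al. [2] obtain polylogarithmic regret in a related skill-based system. Neither work gives a tradeoff between regret and feedback. The case $\chi=0$, $b=0$ of Theorem 1(b) contains the $\Omega(\sqrt T)$ bound for static policies in [1]. At the queue size $K=\Theta(\log T)$ used there, Corollary 2 gives regret $O(\log T)$ with one look per $\Theta(\log T)$ slots, and shows that this frequency is needed.

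*4.2.2 Batched Bandits.* With $b+1$ batches, the minimax bandit exponent is $1/(2-2^{-b})$ [3, 4]. We use the grid from that literature for Corollary 1(b). There the rate comes from utility gaps that shrink with $T$. Here the gaps are fixed, and the rate comes from estimating service rates with small buffers.

*4.2.3 Infrequent Re-solving.* The closest upper bounds are in revenue management. Reiman and Wang [5] showed the value of a single re-solve of the linear program. Bumpensanti and Wang [6] obtained bounded regret with $O(\log\log T)$ re-solves concentrated near the deadline, and we borrow this shape for the end of our grid. Li, Wang and Zhang [7] allow unknown arrival probabilities and obtain regret $O(T^{(1/2+\epsilon)^{b-1}})$ with $b$ solves. Chen [8] treats an endogenous Markov state. These works limit computation while the state remains observable in every period. We limit observation of a randomly evolving state, and prove matching lower bounds for every policy with that information.

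*4.2.4 Discrete Review and Sparse Communication.* Steering queues toward safety stocks between reviews is the idea behind the policies of Harrison [9] and Maglaras [10]. Communication limits in load balancing are studied in [11, 12]. In particular, Mendelson and Xu [12] obtain an inverse-square relation between message rate and queue approximation error, which parallels our factor $K^{-2}$. These works concern congestion and do not address regret with unknown utilities.

## 5 THE LOOK-AND-STEER POLICY

### 5.1 The Policy

The policy uses a small constant $\eta>0$ and an integer $L$ equal to a large constant times $\Lambda$. Both are fixed in Appendix A, and we take $K\ge L$. A grid $0=t_0<t_1<\dots<t_{b+1}=T$ is *spaced* if all its intervals have length at least $L$. The policy looks at times $t_1,\dots,t_b$ of a spaced grid.

**Learning.** Before $t_1$, each job is sent along each of its non-null links with probability $p=\Delta/(2CNM)$, and is otherwise rejected. At $t_1$, the policy solves the static program with empirical rates and utilities. It keeps the resulting basis from then on. Write $r(\lambda',\mu')$ for the basic solution of this basis at rates $\lambda',\mu'$.

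**Planning.** The target length of each saturated queue is $g(t)=\eta h(t)$. At look $t_i$, the policy updates the empirical rates $\hat\lambda,\hat\mu$. For each saturated server it computes $d_m=Q_m(t_i)-g(t_i)$ and plans the path
$$y_m(t)=g(t)+\operatorname{sign}(d_m)\,[\,|d_m|-2\eta(t-t_i)]^+,\qquad t_i\le t\le t_{i+1}.$$

**Routing.** Put $u_m(t)=y_m(t+1)-y_m(t)$ for saturated servers and $u_m(t)=0$ for the others. In slot $t$, dispatcher $n$ independently sends each job to $m$ with probability
$$r_{nm}(\hat\lambda,\hat\mu+u(t))/\hat\lambda_n.$$
If a step is undefined or these are not probabilities, all jobs are rejected.

When the instance is known, the policy skips learning, uses the true basis and rates, and starts planning at $t_0=0$. Between looks, the dispatchers need no communication with each other.

### 5.2 Analysis

**Proposition 2.** *There is $\gamma_0>0$, independent of the constant in $L$, such that on every $\Delta$-regular instance and every spaced grid,*
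$$R(\pi)=O\Big(\chi t_1+\log T+\sum_{i=\chi}^b\phi_{\chi,\gamma_0}(t_i,t_{i+1})\Big).$$

*Proof sketch.* Call an interval calm if the accumulated error stays below a fixed fraction of the target. A calm interval that starts away from the buffer boundaries wastes nothing and ends away from them. It also adds nothing to the work that cannot be cleared by the deadline. All losses after start-up can therefore be charged to intervals that are not calm. Their probability gives the exponential factor in $\phi$, and their cost gives the prefactor. Appendix A has the details and removes the spacing requirement.

## 6 THE LOWER BOUNDS

Fix a saturated server with random service. At time $t'$, its usable backlog lies in $[0,Ch(t')]$, because additional work either does not fit or cannot be finished. Between two looks, its input is chosen without knowledge of its service. If total service differs from the plan by more than this range allows, then service or jobs are wasted. By (1), both are costly.

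The resulting bound on conditional expected waste depends on the endpoints of the interval, but not on the backlog or the plan. Waste also adds over disjoint intervals. An adaptive policy therefore pays for the grid it realizes, and that grid is no cheaper than the best deterministic one. Conflicting utilities supply the term $t_1$.

For triggered policies, the same deviation forces either waste or the use of a look. Appendix B proves Theorem 1(b) and Theorem 2. Appendix C evaluates $\Phi$ to obtain the corollaries.

## 7 CONCLUSION

We characterized how regret, feedback and buffer space trade off in nondegenerate bipartite queueing networks. With unlimited buffers, one early look identifies the optimal basis, and about $\log_2\log T$ late looks suffice for logarithmic regret. This economy requires long queues: with $b$ looks, buffers of order at least $\sqrt{T\log T/b}$ are necessary.

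Our results do not cover degenerate instances or holding costs. For triggered policies, the exact logarithmic factors remain open.

## A PROOF OF PROPOSITION 2 AND THEOREM 1(a)

Throughout the appendices, $T$ is large, and $\lesssim$ hides constants independent of $T,b,K$.

### A.1 Constants and a Good Event

Choose $\eta\le\min\{1/4,\Delta/8\}$ so that the following hold whenever $\lambda',\mu',v'$ are entrywise within $4\eta$ of the true parameters:

- The true optimal basis is the unique optimal basis of the perturbed program.
- Its solution $r(\lambda',\mu')$ sends each slack server at most $\mu_m-\Delta/2$.

There are finitely many bases, and basic variables and reduced costs are linear in the data. So $\eta$ can be chosen from $\mathcal G,C,\Delta$ alone.

Let $\xi_m(t)$ be $z_m(t)-c_m(t)$ minus its conditional mean given the history before slot $t$. These are bounded martingale differences. Let $\varepsilon_i=\|\hat\lambda-\lambda\|_1+\|\hat\mu-\mu\|_1$ at look $i$, with $\varepsilon_i=0$ when $\chi=0$. Let $B$ be a large constant times $\Lambda$, and then choose $L\ge4B/\eta$ sufficiently large. The *good event* consists of:

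- **(G1)** $\big|\sum_{k=s}^{t-1}\xi_m(k)\big|\le\eta(t-s)/4+B$ for all $m$ and $s<t\le T$.
- **(G2)** $\varepsilon_i\le\eta/4$ for all $i\ge\chi$.
- **(G3)** The policy selects the true optimal basis.

By Azuma's inequality, each bound in (G1) fails with probability at most $2e^{-c\eta B}$. Hoeffding's inequality handles (G2), since each estimate uses at least $L$ slots. Union bounds make both failure probabilities $O(1/T)$.

Under (G1), Lindley's formula shows that a server whose conditional drift has been at most $-\Delta/4$ since time zero holds at most $B$ jobs and drops none. This applies to every server during learning.

When $\chi=1$, with probability $1-O(1/T)$ each non-null link receives at least $p\Delta t_1/2$ jobs during learning. At most $B$ are unfinished, so at least $p\Delta L/4$ are completed if $L$ is large enough. With the same probability, every utility average based on at least this many samples is within $\eta$ of its mean. This gives (G3).

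The good event thus has probability $1-O(1/T)$. The expression inside (1) is $O(T)$, so the complement contributes $O(1)$.

On the good event, $|u_m(t)|\le3\eta$ and (G2) make all routing probabilities valid. The mean input to server $m$ is
$$\sum_n\frac{\lambda_n}{\hat\lambda_n}r_{nm}=\sum_nr_{nm}+\sum_n(\lambda_n-\hat\lambda_n)\frac{r_{nm}}{\hat\lambda_n}.$$
Slack servers therefore retain drift at most $-\Delta/4$. They drop nothing and end with at most $B$ jobs. A saturated server has drift $u_m(t)+e_m(t)$, where $|e_m(t)|\le\varepsilon_i$.

Nonessential links are used only during learning, which contributes $O(\chi t_1)$ to (1). It remains to bound the later idleness, the overflow and the final backlog of each saturated server. Fix one and omit its index.

### A.2 One Interval

Consider interval $i\ge\chi$. Write $\ell_i=t_{i+1}-t_i$, $h_i=h(t_{i+1})$ and $w_i=w_\chi(t_i,t_{i+1})$. Define
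$$W_i=2\max_{t_i\le t\le t_{i+1}}\Big|\sum_{k=t_i}^{t-1}\xi(k)\Big|+\ell_i\varepsilon_i.$$
The maximal Azuma inequality and Hoeffding's inequality give
$$\mathbb P(W_i>x)\lesssim e^{-cx^2/w_i^2},\tag{2}$$
where $c$ does not depend on the constant in $L$.

The following pathwise statements hold on the good event. Put $\Xi(t)=\sum_{k=t_i}^{t-1}(\xi(k)+e(k))$ and $X=y+\Xi$. Then
$$Q=X+I-O,$$
where $I$ and $O$ count idleness and overflow since $t_i$. Let $P_i=I(t_{i+1})+O(t_{i+1})$.

By (G1) and (G2),
$$|\Xi(t)-\Xi(s)|\le\min\{W_i,\ \eta|t-s|/2+B\}.\tag{3}$$
The plan satisfies
$$\min\{g(t),Q(t_i)+\eta(t-t_i)\}\le y(t)\le\max\{g(t),Q(t_i)-2\eta(t-t_i)\}.\tag{4}$$
In particular, $0\le y\le K$.

**Claim 1.** $|Q(t)-y(t)|\le\min\{W_i,3\eta\ell_i/4\}$.

If $Q(t)>y(t)$, let $s$ be the last earlier time in the interval with $Q(s)\le y(s)$. The queue is positive on $(s,t]$, so no idleness accrues and $Q(t)-y(t)\le\Xi(t)-\Xi(s)$. The case $Q(t)<y(t)$ is symmetric, with overflow in place of idleness. Now use (3) and $B\le\eta\ell_i/4$.

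**Claim 2.** If $W_i<K/2$, then $P_i\le3\max_t\operatorname{dist}(X(t),[0,K])\le3W_i$.

By Claim 1, overflow requires $y>K/2$ and idleness requires $y<K/2$. The plan is either nonincreasing or bounded by $\eta K$. Hence all overflow precedes all idleness. At the last overflow, $O=X-K$. At the last idleness, $I=O-X$. These identities give the first inequality. The second follows from $y\in[0,K]$.

**Claim 3.** $P_i\lesssim W_i+|Y_i|+\ell_i/K$ for a variable $Y_i$ with $\mathbb EY_i^2\lesssim\ell_i$.

For $K=\infty$, use Claim 2 and $Y_i=0$. Otherwise let $Y_i=\sum_t(2Q(t)/K-1)\xi(t)$, summed over the slots of the interval. It is a sum of bounded martingale differences. By Claim 2 we may assume $K\le2W_i$.

Write $\zeta(t)=z(t)-c(t)$, and let $\rho(t)$ be the idleness plus overflow in slot $t$. Projection onto $[0,K]$ gives
$$(Q(t+1)-K/2)^2+K\rho(t)\le(Q(t)+\zeta(t)-K/2)^2.$$
Sum this, divide by $K$, and use $\zeta=u+e+\xi$:
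$$P_i\le K/4+\sum_t|u(t)|+\ell_i\varepsilon_i+|Y_i|+O(\ell_i/K).$$
Since $\sum_t|u(t)|\le2K\le4W_i$, the claim follows.

### A.3 Summing the Intervals

Call interval $i$ *calm* if $i<b$ and $W_i\le\eta h_i/4$. For $i<b$, spacing gives $h_i\ge L$. Call time $t_i$ *safe* if $B\le Q(t_i)\le K-B$.

In a calm interval, $g(t)\ge4W_i$ throughout. Equations (3) and (4) give
$$\min\{0,Q(t_i)-B\}\le X(t)\le\max\{K,Q(t_i)+B\}.$$
By Claim 2, $P_i\le3B$, and $P_i=0$ if $t_i$ is safe. Claim 1 and (4) also give
$$\min\{3\eta h_i/4,\ \eta\ell_i/4\}\le Q(t_{i+1})\le\max\{5\eta h_i/4,\ Q(t_i)-5\eta\ell_i/4\}.\tag{5}$$
So a calm interval ends at a safe time.

Consequently, a calm interval can have $P_i>0$ only if it is the first planning interval or follows one that is not calm. In the latter case $W_{i-1}>\eta L/4\ge B$, so $P_i\le3W_{i-1}$.

For the final backlog, put $x_i=[Q(t_i)-\tfrac54\eta(T-t_i)]^+$. Then $x_\chi\le B$ and $x_{b+1}=Q(T)$. Equation (5) gives $x_{i+1}\le x_i$ for calm intervals. Claim 1 and (4) give $x_{i+1}\le x_i+W_i$ for all intervals.

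Combining these facts with Claim 3, on the good event,
$$Q(T)+\sum_iP_i\lesssim B+\sum_i\big(W_i+|Y_i|+\ell_i/K\big)\mathbf 1\{i\text{ is not calm}\}.$$
By (2), the factor in parentheses has $L^2$ norm $O(w_i+\ell_i/K)$. Also
$$\mathbb P(i\text{ is not calm})\lesssim e^{-2\gamma_0h_i^2/w_i^2}$$
for some $\gamma_0>0$. This includes $i=b$, where $h_b=0$. The Cauchy–Schwarz inequality proves Proposition 2. ∎

### A.4 Arbitrary Grids

Take any grid. If $\chi=1$ and $t_1=T$, the required bound is trivial. Otherwise round each look down to the set $\{T-jL:j\ge0\}\cap[L,T]$, moving looks below this set up to its least element. Delete duplicates and looks at $T$. The new grid is spaced, and each look has moved by less than $2L$.

Each new planning interval comes from a distinct old one, of some length $\ell$. Its length is at most $\ell+4L$. The quantities $t+\Lambda$ and $h(t')$ have each decreased by at most a factor of two.

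If $\ell\ge L$, its cost with parameter $\gamma_0$ is therefore at most a constant times the old cost with a suitably smaller parameter $\gamma$.

If $\ell<L$, the new interval has length at most $5L$ and $w_\chi\le8\sqrt L$. If it is the last interval, it costs $O(\sqrt L)$. Otherwise $h\ge L$, so it costs $O(\sqrt L\,e^{-\gamma_0L/64})=O(1/T)$ once the constant in $L$ is large.

Applying Proposition 2 to a rounded minimizer of $\Phi_{\chi,\gamma}$ proves Theorem 1(a). ∎

## B PROOFS OF THE LOWER BOUNDS

### B.1 Waste and Uncertainty

Fix a noisy instance and a saturated server with nonconstant service, and omit its index. Let $I(t)$ be its unused service before $t$, and put
$$Z(t)=[Q(t)-C(T-t)]^++\#\{\text{jobs it dropped before }t\}.$$
At most $C$ jobs are completed per slot, so $Z$ is nondecreasing. Define the *waste* $V=I+Z$. Proposition 1 gives $R(\pi)\ge\Delta\,\mathbb EV(T)$.

The usable backlog $\tilde Q(t)=\min\{Q(t),C(T-t)\}$ lies in $[0,Ch(t)]$ and equals $\sum_{k<t}(z(k)-c(k))+I(t)-Z(t)$. Hence, under any server rule,
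$$V(t')-V(t)\ge\operatorname{dist}\Big(\tilde Q(t)+\sum_{k=t}^{t'-1}z(k)-\sum_{k=t}^{t'-1}c(k),\ [0,Ch(t')]\Big).\tag{6}$$

For a hard class, start from either member of the conflicting pair. By compactness, $f_v+f_{v'}$ has a positive minimum over routing rates. Call it $4f_0$. Tilt the chosen server's service law to
$$P_\theta(k)=P(k)e^{\theta k-\psi(\theta)},$$
and draw $\theta$ uniformly from $[-\theta_0,\theta_0]$. Choose $\theta_0>0$ so small that these instances lie in the class, share an optimal basis, and change the service rate $\psi'(\theta)$ by at most $f_0$. On this range, $\sigma^2\le\psi''\le C^2$ for some $\sigma>0$. For a known instance, set $\theta=0$.

For the analysis only, draw $\Lambda$ extra samples from $P_\theta$. Let $\mathcal H_t$ contain these samples, the chosen server's offered services before $t$, and all primitive randomness unrelated to that server's service. The last item comprises all arrivals, other services, utility noises and seeds.

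At an $\mathcal H$-stopping time $t$, the routing that would be used until another look occurs is $\mathcal H_t$-measurable. For an ordinary $b$-look policy, the next look time is also $\mathcal H_t$-measurable.

Call $t$ *central* if the mean of the $t+\Lambda$ available samples equals $\psi'(\hat\theta)$ for some $|\hat\theta|\le\theta_0/2$. The event $|\theta|\le\theta_0/4$ has probability $1/4$. Hoeffding's inequality, summed over sample sizes at least $\Lambda$, therefore gives
$$\mathbb P(\text{all times are central})\ge1/8.\tag{7}$$

**Lemma 1.** *There are constants $A_0\ge1$ and $q,\Gamma_0>0$ with the following property, also for triggered policies. Let $t$ be a stopping time and $t'\in(t,T]$ be $\mathcal H_t$-measurable. Suppose the interval is* long, *meaning $t'-t\ge A_0(h(t')+1)$. Take $w=w_0(t,t')$, or take $w=w_1(t,t')$ if $\theta$ is random and $t$ is central. Given $\mathcal H_t$, with probability at least*
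$$q\exp(-\Gamma_0h(t')^2/w^2),$$
*either a look occurs strictly between $t$ and $t'$, or $V(t')-V(t)\ge w$.*

*Proof.* Write $\ell=t'-t$, $h=h(t')$ and $x=Ch+w$. Let $S$ be the total offered service in the interval. By choosing $A_0$ large, we can make $x/\ell$ smaller than any prescribed constant for large $T$.

By (6), it suffices to show that $S$ is at distance at least $w$ from an $\mathcal H_t$-measurable interval of length $Ch$. For any center $s_*$, one of the half-lines $(-\infty,s_*-x]$ and $[s_*+x,\infty)$ is that far from the interval. So it suffices to bound both tails below by $c\,e^{-c'x^2/w^2}$.

There is $a\in(0,1)$, uniform in $\theta$, such that a centered sum $H$ of any $j\ge1$ services satisfies
$$\mathbb P(H\ge a\sqrt j)\ge a,\qquad\mathbb P(H\le-a\sqrt j)\ge a.\tag{8}$$
Indeed, $\mathbb EH^2\ge\sigma^2j$ and $\mathbb EH^4\lesssim j^2$. Hölder's inequality gives $\mathbb EH^+=\mathbb EH^-\gtrsim\sqrt j$, and the Paley–Zygmund inequality gives (8).

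*Case 1: $w\le2\sqrt\ell$.* Condition on $\theta$ as well, and take $s_*=\ell\psi'(\theta)$. Split the interval into $k=\lceil2x^2/(a^2\ell)\rceil\le\ell$ blocks, each of length at least $\ell/(2k)$. By (8), all blocks deviate upward with probability at least $a^k$. Their total deviation is then at least $a\sqrt{k\ell/2}\ge x$. The lower tail is identical. Since $k\lesssim1+x^2/w^2$, both tails have the required size.

*Case 2: $w>2\sqrt\ell$.* Now $w=w_1$, time $t$ is central, and $w\le2\ell/\sqrt\nu$ with $\nu=t+\Lambda$. The log posterior density of $\theta$ has its maximum at $\hat\theta$ and second derivative in $[-\nu C^2,-\nu\sigma^2]$. On $[-\theta_0,\theta_0]$, the density is therefore at least
$$\sigma\sqrt{\nu/2\pi}\;e^{-\nu C^2(\theta-\hat\theta)^2/2}.$$
Integrate over the window of width $\nu^{-1/2}$ starting at $\hat\theta+x/(\sigma^2\ell)$, which lies in the prior's support. This shows that $\ell\psi'(\theta)\ge\ell\psi'(\hat\theta)+x$ with posterior probability at least $c\,e^{-c'x^2/w^2}$. Given $\theta$, (8) gives $S\ge\ell\psi'(\theta)$ with probability at least $a$. This bounds the upper tail around $s_*=\ell\psi'(\hat\theta)$. The lower tail is symmetric. ∎

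### B.2 Proof of Theorem 1(b)

Let $t_1,\dots,t_b$ be the policy's look times, with unused looks placed at $T$. Set $\Gamma=\max\{\Gamma_0,24A_0^2\}$.

*Long intervals.* Suppose $[t_i,t_{i+1}]$ is long and, if $\chi=1$, that $t_i$ is central. By Lemma 1, its conditional expected waste is at least $q\,w_\chi e^{-\Gamma h^2/w_\chi^2}$.

If its length satisfies $\ell\le K^2$, then $\ell/K\le w_\chi$. If $\ell>K^2$, apply Lemma 1 with $w_0$ to $\lfloor\ell/K^2\rfloor$ disjoint blocks of length $K^2$. Each is long and has expected waste at least $qe^{-\Gamma_0}K$, for a total of order $\ell/K$. In both cases,
$$\mathbb E[V(t_{i+1})-V(t_i)\mid\mathcal H_{t_i}]\gtrsim\phi_{\chi,\Gamma}(t_i,t_{i+1}).\tag{9}$$

*Other intervals.* Their costs sum to $O(1)$ on every grid. At most one nonempty such interval has $h=0$, and its length is below $A_0$. If $h\ge1$, then $\ell<2A_0h$, so
$$w_\chi^2\le2\ell+2\ell^2/\Lambda\le\frac{12A_0^2h^2}{\min\{h,\Lambda\}},\qquad\phi_{\chi,\Gamma}\le3\ell e^{-2\min\{h,\Lambda\}}.$$
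The intervals with $h\ge\Lambda$ contribute $O(1/T)$. Those with $h<\Lambda\le K$ have distinct values $h=T-t'$, and contribute at most $\sum_{h\ge1}6A_0he^{-2h}$.

For $\chi=0$, summing (9) completes the proof, because every realized grid has value at least $\Phi_{0,\Gamma}$.

*The first look.* Let $\chi=1$, and let $\bar R$ be the policy's worst-case regret. The joint law of $t_1$ and the routing before it depends on neither utilities nor services. If $\mathbb Et_1>0$, let $x_{nm}$ be the expected number of jobs sent on $(n,m)$ before $t_1$, divided by $\mathbb Et_1$. Wald's identity gives $\sum_mx_{nm}=\lambda_n$.

In a noisy instance, a job sent on a nonessential link costs at least $\Delta$ in (1), whether or not it is completed. Server $m$ has expected unused service at least $\mathbb Et_1\,[\mu_m-\sum_nx_{nm}]^+$. Thus the regret under $v$ is at least $\Delta f_v(x)\,\mathbb Et_1$, and likewise under $v'$. It follows that $\bar R\ge2\Delta f_0\,\mathbb Et_1$.

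Also, $\bar R$ is at least the average regret over the tilted family. Combining these bounds with (9) and (7),
$$\bar R\gtrsim\mathbb E\Big[\mathbf 1\{\text{all times are central}\}\Big(t_1+\sum_{i=1}^b\phi_{1,\Gamma}(t_i,t_{i+1})\Big)\Big]-O(1)\ge\tfrac18\Phi_{1,\Gamma}-O(1).\qquad∎$$

### B.3 Proof of Theorem 2

Suppose $s$ slots remain at a stopping time, where $s$ exceeds a large constant $s_0$. Apply Lemma 1 with $w_0$ and $t'=T-\lceil\sqrt s\rceil$. With conditional probability at least a constant $q_1>0$, either the waste grows by at least $\sqrt s/2$, or a look occurs with at least $\sqrt s$ slots remaining. Induction on $j$ gives:

> **(∗)** If at least $s$ slots and at most $j$ looks remain, and $s^{2^{-j}}\ge s_0$, then $V(T)\ge\frac12s^{2^{-j-1}}$ with conditional probability at least $q_1^{j+1}$.

Taking $s=T$ and $j=b$ proves the first statement of (a).

For (b), put $j=\lfloor\log_2(\log T/\log\log T)\rfloor-k$ for a constant integer $k$. If $b\le j$, then (∗) gives regret $\Omega\big((\log T)^{2^{k-1}-\log_2(1/q_1)}\big)$. For large $k$, this exceeds any prescribed power of $\log T$.

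Next suppose $K\le\sqrt T$. By Lemma 1, each block of length $K^2$ contains a look or waste at least $K$ with probability bounded below. Hence
$$b+\mathbb EV(T)/K\gtrsim T/K^2.$$
Polylogarithmic regret then forces $b=\Omega(T/K^2)$. For $K>\sqrt T$, this follows from $b\ge1$.

It remains to treat a hard class. Put $t_*=\lceil T^{2/(2^b+1)}\rceil$. Let $x$ be the routing counts that would result over $[0,t_*)$ with no look, divided by $t_*$. This vector depends only on the arrivals and seed. By the law of large numbers, $f_v(x)+f_{v'}(x)\ge3f_0$ with probability $1-o(1)$. So for one member of the pair, say $v$, the event $f_v(x)\ge3f_0/2$ has probability at least $1/3$.

Use the tilted family around $v$. The last event is independent of $\theta$ and all services. By (7), with probability bounded below it holds, $t_*$ is central, and the empirical service rates are within $f_0/(4M)$ of their means. On this event, either a look has been used by time $t_*$, or the loss in (1) is at least $\Delta f_0t_*/4$.

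In the first case, apply Lemma 1 with $w_1$ from $t_*$ to $T-\lceil s\rceil$, where $s=T/\sqrt{t_*}$. With constant conditional probability, either the waste is $\Omega(s)$, or another look occurs with at least $s$ slots remaining. The latter requires $b\ge2$, and then (∗) applies with $j=b-2$.

In every case, with constant probability the loss is at least a constant times $\min\{t_*,s^{2^{-(b-1)}}\}$. Both terms are $\Theta(T^{2/(2^b+1)})$. ∎

## C PROOFS OF THE COROLLARIES

Write $\tau_i=T-t_i$. We use two simple facts.

- An interval starting at or after $T/2$ has $w_\chi\le2\sqrt\ell$.
- Fix $H\ge1$ with $\gamma H^2\ge1$. Call an interval *cheap* if $h\ge Hw_\chi\sqrt\Lambda$. It costs at most $3\ell/T$, so all cheap intervals together cost at most 3.

### C.1 Proof of Corollary 1

Here constants may depend on $b$, and we omit integer rounding.

**(a)** Set $\beta=(T/\Lambda)^{1/2^{b+1}}$ if $\chi=0$, and $\beta=(T^2/\Lambda^{3/2})^{1/(2^b+1)}$ if $\chi=1$. Put
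$$\varrho=\beta\sqrt\Lambda,\qquad\kappa_i=\Lambda\beta^{2^{b+1-i}}.$$
The claimed regret is $\Theta(\varrho)$. We have $\kappa_{i+1}=\sqrt{\kappa_i\Lambda}$ and $\kappa_b=\varrho^2$. Moreover, $\kappa_0=T$ when $\chi=0$, and $\kappa_2=T\sqrt{\Lambda/\varrho}$ when $\chi=1$.

For the upper bound, take $t_1=\varrho$ if $\chi=1$, and take $\tau_i=9H^2\kappa_i$ for $\chi<i\le b$. Every interval with $\chi\le i<b$ is cheap. The last costs $O(\sqrt{\kappa_b})=O(\varrho)$, except when $b=\chi=1$, where it costs $O(T/\sqrt\varrho)=O(\varrho)$.

For the lower bound, consider a grid whose value with parameter $\Gamma$ is at most $\varrho$. Then $\tau_\chi\ge T/2$, and $t_1\le\varrho$ if $\chi=1$. We show inductively that $\tau_{i+1}\gtrsim\kappa_{i+1}$ for $\chi\le i<b$.

This is immediate if $\tau_{i+1}\ge\tau_i/2$. Otherwise interval $i$ has length at least $\tau_i/2$, so
$$w_\chi\gtrsim\kappa_{i+1}/\sqrt\Lambda\ge\varrho\beta.$$
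Its cost is at most $\varrho$, and $\log\beta\gtrsim\Lambda$. Hence $\tau_{i+1}\gtrsim w_\chi\sqrt\Lambda\gtrsim\kappa_{i+1}$.

The last interval has $h=0$, so it costs at least $\sqrt{\tau_b}\gtrsim\varrho$. When $b=\chi=1$, it instead costs at least a constant times $T/\sqrt\varrho=\varrho$. Theorem 1 now gives (a).

**(b)** Put $\varrho=T^{1/(2-2^{-b})}$. The grid $t_i=\varrho^{2-2^{1-i}}$, $i\ge1$, has $t_1=\varrho$ and $w_1\le2\varrho$ on every later interval. Its value is $O(\varrho+T/K)$.

Conversely, let a grid have value $F$. Some interval has length at least $T/(b+1)$. Either it is the initial interval, or $h^2/w_1^2\le b+1$ on it. In both cases $F\gtrsim T/K\ge\sqrt T\ge K$.

On each later interval, either $w_1\le K$ or the exponential factor is at least $e^{-\Gamma}$. Thus $w_1\lesssim F$, which gives
$$t_1+\Lambda\lesssim F,\qquad t_{i+1}+\Lambda\lesssim F\sqrt{t_i+\Lambda}.$$
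Iterating yields $T\lesssim F^{2-2^{-b}}$, so $F\gtrsim\varrho$. ∎

### C.2 Proof of Corollary 2

*Sufficiency.* Let $D=\min\{K,T/3\}/(2H\sqrt\Lambda)$, which tends to infinity. Start at $t_1=1$ and use steps
$$t_{i+1}-t_i=\lfloor\min\{D\sqrt{t_i},D^2\}\rfloor,$$
stopping at $\lceil T/2\rceil$. These intervals have $w_\chi\le2D$ and are cheap. Until the grid reaches $D^2$ or stops, $t_{i+1}\ge D\sqrt{t_i}$, so $t_i\ge D^{2-2^{2-i}}$. After $O(\log\log T)$ steps, every further full step has length $\Omega(D^2)$. This part uses $O(\log\log T+T/D^2)$ looks.

In the second half, start with remaining time $\tau=\lfloor T/2\rfloor$. Repeatedly replace $\tau$ by $\lceil2H\sqrt{\tau\Lambda}\rceil$, placing a look each time, until $\tau\le\Lambda^2$. After $j$ steps, $\tau\le9H^2\Lambda\,T^{2^{-j}}$. So at most $\log_2(\log T/\log\log T)+O(1)$ steps are needed.

Subdivide these intervals, except the final one ending at $T$, into pieces of length at most $D^2$. This adds $O(T/D^2)$ looks and makes every piece cheap. The final interval costs at most $2\Lambda+\Lambda^2/K=O(\log T)$, and $[0,1]$ costs $O(1)$. Theorem 1(a) gives regret $O(\log T)$ with the stated number of looks.

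If $K\ge T^{1/2+\epsilon}$, where we may assume $\epsilon<1/2$, then $D^2\ge T^{1+\epsilon}$. The first half uses $O(1)$ looks and no subdivision is needed. This gives the sharper count.

*Necessity.* Theorem 2(b) gives $b\ge\log_2(\log T/\log\log T)-O(1)$. For the other term we may assume $K\le T^{2/3}$.

By Theorem 1(b), polylogarithmic regret implies a grid of polylogarithmic value. Its intervals of length at least $T/(2(b+1))$ cover at least half the horizon. After removing the initial interval when $\chi=1$, they still cover $T/4$ slots. Their total cost is at least
$$\frac T{4K}\exp\Big(-\frac{2\Gamma K^2(b+1)}T\Big).$$
Since $T/K\ge T^{1/3}$, this is polylogarithmic only if $b+1=\Omega(T\log T/K^2)$. ∎
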